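# On the Price of Acyclicity in Subcritical Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence spread under the independent cascade model is often estimated by pruning the network to a directed acyclic graph (DAG). We study how much spread the best pruning must lose. Suppose that the probabilities entering each node sum to at most a fixed $\lambda<1$. We construct $n$-node networks in which every DAG loses a factor $n^{\gamma(\lambda)-o(1)}$, where

$$\gamma(\lambda)=\max_{0<x<\lambda}\frac{\ln\big(\beta(x)/(1-x)\big)}{\ln\big(\beta(x)/(\lambda-x)\big)},\qquad \beta(x)=\frac{x}{e^x-1}. \tag{1}$$

A near-linear-time randomized construction matches this exponent in the limit of small edge probabilities. Under the Unique Games Conjecture, a loss with a slightly smaller exponent is NP-hard to avoid even when an almost lossless DAG exists. If the outgoing sums are bounded by $\lambda$ instead, the best fraction that can be guaranteed is exactly $(1-\lambda)e^\lambda$.

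## I. Introduction

A viral marketing campaign pays a few members of a social network to adopt a product and relies on them to pass it on. Choosing these seeds requires many evaluations of the influence spread, which is the expected number of members eventually reached. Cycles make the evaluation awkward, because the order in which members influence one another is not known in advance.

In their work on budgeted influence maximization (BIM), Nguyen and Zheng [1] remove the cycles. Given a seed set, they delete edges until a DAG remains and run belief propagation on it. They pose the task of finding a DAG whose spread is close to that of the network, and they give two heuristics for it, DAG 1 and DAG 2. Both work well in their experiments, but neither comes with a guarantee.

We ask how far this step can be improved by any choice of DAG. Our main setting is one that appears favorable to pruning: the probabilities entering each node sum to at most a fixed $\lambda<1$, so the influence on a node decays geometrically with distance. In this setting we obtain the following results.

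- DAG 1 and DAG 2 can lose a factor $n^{1-\eta}$ for every $\eta>0$, even when the input is already acyclic.
- There are networks with spread $n^{\gamma(\lambda)-o(1)}$ in which every DAG has spread $O(1)$.
- If no edge probability exceeds $\delta$, a new randomized construction loses at most $n^{\gamma(\lambda)+O(\sqrt\delta)+o(1)}$ in expectation. Hence $\gamma(\lambda)$ is the exact exponent as $\delta\to0$.
- Under the Unique Games Conjecture (UGC), the best DAG is NP-hard to approximate within $n^{\gamma_0(\lambda)-\eta}$, for an explicit $\gamma_0(\lambda)$ slightly below $\gamma(\lambda)$.

We also settle the simpler case of bounded outgoing sums, where the loss is a constant.

Section II reviews earlier work and Section III defines the problem. Section IV gives the lower bounds and Section V the constructions. Section VI evaluates the exponents, and Section VII concludes. Proofs are collected in the Appendix.

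## II. Related Work

Kempe *et al.* [2] formulated influence maximization and gave the live-edge description of the independent cascade (IC) model. For node costs, Nguyen and Zheng [1] return the better of a greedy solution and the best single node. With exact spread values, this rule is now well understood. Feldman *et al.* [3] and Kulik *et al.* [4] placed its ratio for monotone submodular objectives between $0.427$ and $0.42945$, and Baliga *et al.* [5] report the exact value, about $0.42944$. Our subject is the other component of [1], which supplies the spread values.

Chen *et al.* [6] approximate IC spread on trees of maximum influence paths. For the linear threshold model, Chen *et al.* [7] use local DAGs and show that choosing an optimal one is NP-hard. Abbe *et al.* [8] bound IC spread from below by sorting the nodes by hop distance from the seeds and discarding backward edges. Liu and Tao [9] study seed selection when the input is itself a DAG. We know of no earlier tight bound on the spread retained by the best DAG under either weight condition, and of no earlier polynomial-factor hardness for finding it.

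Several of our tools come from elsewhere. Alon *et al.* [10] used the fact that a random order preserves a path on $j$ nodes with probability $1/j!$. Guruswami *et al.* [11] proved under the UGC that a random order is optimal for the maximum acyclic subgraph problem, and our reduction starts from their theorem. A proof of the UGC was recently announced [12]; we state it as a hypothesis. Our algorithm tunes sampling rates to meet prescribed targets, an idea familiar from online rounding [13]. Its analysis uses loop erasure [14] and the second moment method.

## III. The DAG Construction Problem

### A. Problem Formulation

Let $\mathcal G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. Each edge $(u,v)$ is *live* independently with probability $p(u,v)$. Given a nonempty seed set $S$, a node is *active* if a live path leads to it from $S$. For a subgraph $\mathcal H$, the spread $\sigma_{\mathcal H}(S)$ is the expected number of active nodes when only the edges of $\mathcal H$ are present. Edges entering $S$ have no effect, and we delete them.

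The *weight* $p(W)$ of a walk $W$ is the product of its edge probabilities. A *path* is a walk without repeated nodes.

**Definition 1** (Price of Acyclicity). The price of $(\mathcal G,S)$ is $\sigma_{\mathcal G}(S)/\max_{\mathcal D}\sigma_{\mathcal D}(S)$. The maximum is over acyclic subgraphs of $\mathcal G$, with edge probabilities unchanged.

**Definition 2** ($(\lambda,\delta)$-Network). For $0<\delta\le\lambda<1$, a $(\lambda,\delta)$-network satisfies $\sum_u p(u,v)\le\lambda$ at every node $v$ and $p(u,v)\le\delta$ on every edge.

An example is the weighted cascade model scaled by $\lambda$, when every nonzero in-degree is at least $\lambda/\delta$. Throughout, $\lambda$ is fixed and hidden constants may depend on it.

The quotient in (1) is positive on $(0,\lambda)$ and tends to $0$ at both ends, so it has an interior maximizer $x$. Table I lists the derived constants. They satisfy

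$$K=y^{\alpha-1},\qquad \beta(x)/(\lambda-x)=y^\alpha. \tag{2}$$

**Table I: Notations**

| Symbol | Meaning |
|---|---|
| $\gamma,\ x$ | the value of (1) and a maximizer |
| $\alpha$ | $1/(1-\gamma)>1$ |
| $y$ | $(1-x)/(\lambda-x)>1$ |
| $K$ | $\beta(x)/(1-x)>1$ |
| $d$ | $\delta/(1-\lambda)$ |
| $L$ | $\lceil\ln(2n)/\ln(1/\lambda)\rceil$, so that $n\lambda^L\le1/2$ |

### B. Ranking Nodes by Distance

DAG 1 and DAG 2 rank each node by its most probable path from $S$, and the construction of [8] ranks it by hop distance. All three discard edges that point to a strictly closer node. However, a node reached by many weak paths can look distant and still carry most of the influence.

**Proposition 1.** *Fix $\lambda$, $\delta$ and $\eta>0$. For all large $n$ there is an acyclic $(\lambda,\delta)$-network with one seed and spread $\Omega(n)$ on which all three constructions retain spread $O(n^\eta)$.*

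## IV. Limits of Influence Spread on DAGs

### A. A Network of Stages

Both lower bounds use the same construction. A *circulation* on a finite set $\Omega$ is a probability distribution $w$ on $\Omega\times\Omega$ whose two marginals equal the same positive vector $\pi$. It defines a stationary Markov chain with transition probabilities $w(\omega,\omega')/\pi(\omega)$.

Take any $x\in(0,\lambda)$, put $y=(1-x)/(\lambda-x)$, and choose integers $\ell$ and $M$. The network consists of a seed $s$, stages $V_1,\dots,V_\ell$, a collector $t$, and leaves that bring the number of nodes to $n$. We require at least $n/2$ leaves. Each stage has $M$ nodes of each *type* $\omega\in\Omega$. With $v$ of type $\omega$ and $u$ of type $\omega'$, the edges are as follows.

| Edge | Probability |
|---|---|
| $s\to v$, with $v\in V_1$ | $(\lambda-x)/M$ |
| $u\to v$, with $u\ne v$ in the same stage | $x\,w(\omega,\omega')/(\pi(\omega)M)$ |
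| $u\to v$, with $u\in V_{i-1}$, $v\in V_i$ | $(\lambda-x)\pi(\omega')/M$ |
| $u\to t$, with $u\in V_\ell$ | $\lambda\pi(\omega')/M$ |
| $t\to$ leaf | $\lambda/M$ |

Every incoming sum is at most $\lambda$, and every probability is at most $\lambda/M$.

Sample $v_0,v_1,\dots\in V_i$ by running the stationary chain on types and choosing a uniform node of the current type at each step. For a subgraph $\mathcal H$, let $a_{ij}$ be the probability that $v_j,\dots,v_0$ is a path of $\mathcal H$. Define

$$A_i^J=(\lambda-x)\sum_{j=0}^Jx^ja_{ij}.$$

Let $\hat\sigma_{\mathcal H}$ be the total weight of the paths of $\mathcal H$ that start at $s$.

**Lemma 1.** *Every subgraph $\mathcal H$ satisfies*

$$\sigma_{\mathcal H}(s)\le\hat\sigma_{\mathcal H}\le2+\frac{|\Omega|}{y-1}+n\prod_{i=1}^\ell A_i^\infty. \tag{3}$$

*If $\mathcal H$ omits only edges inside stages and $M\ge2(\ell(J+1)+2)^2/(1-\lambda)$, then*

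$$\sigma_{\mathcal H}(s)\ge\frac{\lambda^2n}{4M^2}\prod_{i=1}^\ell A_i^J. \tag{4}$$

### B. Networks with No Good DAG

When $|\Omega|=1$, each stage is a clique. A stage then transmits a fraction close to $1/y$ of the influence it receives. After any acyclic pruning it transmits at most $(\lambda-x)/\beta(x)$. The maximizer in (1) makes the second quantity the highest possible power of the first.

**Theorem 1.** *Fix $0<\delta\le\lambda<1$. For all large $n$ there is a $(\lambda,\delta)$-network with $n$ nodes, $O(n)$ edges and one seed $s$ such that*

$$\sigma_{\mathcal G}(s)=\Omega\big(n^{\gamma(\lambda)}/\ln^8n\big),$$

*while $\sigma_{\mathcal D}(s)\le\hat\sigma_{\mathcal D}=O(1)$ for every acyclic subgraph $\mathcal D$.*

The loss carries over to seed selection. Add a disjoint star of constant size whose center has spread above the $O(1)$ bound. Set the costs so that the budget buys either this center or $s$, and nothing else. Under any pruning rule that leaves the star intact, a BIM algorithm that compares DAG spreads chooses the center and loses a factor $n^{\gamma-o(1)}$. Replacing the DAG spread by the single-pass estimate of [1] does not help, because that estimate is exact on the star and at most $\hat\sigma_{\mathcal D}$ for $s$.

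### C. Hardness of Finding a Good DAG

One might still hope to find a good DAG whenever there is one. Let $\gamma_0(\lambda)$ be defined by (1) with $1-x/2$ in place of $\beta(x)$.

**Theorem 2.** *Assume the UGC. Fix a rational $\lambda\in(0,1)$, $\delta\in(0,\lambda]$ and $0<\eta<\gamma_0/2$. For single-seed $(\lambda,\delta)$-networks with spread at most $2n^{\gamma_0}$, it is NP-hard to distinguish the following cases:*

- *YES: some acyclic subgraph has spread at least $n^{\gamma_0-\eta}$;*
- *NO: every acyclic subgraph has spread at most $n^\eta$.*

*It is also NP-hard to find a DAG that approximates the best one within a factor smaller than $n^{\gamma_0-2\eta}$.*

## V. DAG Construction

### A. Bounded Incoming Probabilities

To match Theorem 1, we rank a node $v$ by the total weight $h(v)$ of the short walks from $S$ to $v$. We then perturb the ranks at random, using a distribution tailored to each node.

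The aim is to retain path weight $z(v)=h(v)^\alpha$ at $v$. Nodes receive random keys, and edges are kept from larger keys to smaller ones. On the event that the key of $v$ exceeds $\tau$, we ask $v$ to collect expected weight $\Phi(z(v),\tau)$, where

$$\Phi(z,\tau)=\max\{0,\min\{z,\,K(z-\tau)\}\}.$$

If the parents of $v$ meet their targets, then the target of $v$ determines the density of its key. This gives Algorithm 1.

> **Algorithm 1: Balanced Keys**
>
> **input:** $\mathcal G$, $S$, $\lambda$
>
> 1. Set $h=1$ on $S$ and $h=0$ elsewhere.
> 2. Repeat $L$ times, simultaneously for all $v\notin S$: $\;h(v)\leftarrow\sum_up(u,v)h(u)$.
> 3. Set $z=h^\alpha$, and give every seed the key $\infty$.
> 4. Independently for each $v\notin S$ with $z(v)>0$, draw a key from the density
> $$f_v(\tau)=\frac{K}{\sum_up(u,v)\Phi(z(u),\tau)}\quad\text{on }\big[(1-1/K)z(v),\,z(v)\big].$$
> With the remaining probability, $v$ receives no key.
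> 5. Keep $(u,v)$ if both ends have keys and the key of $u$ is larger.
>
> **output:** the DAG $\mathcal D$ of kept edges

Step 4 makes sense only if $\int f_v\le1$. This is the content of the next lemma, which is the main technical step of the paper.

**Lemma 2.** *Let $\mu$ be a finitely supported measure on $[0,\infty)$ with mass at most $\lambda$ and $\int Y\,d\mu(Y)\ge1$. Put*

$$\psi(t)=\int\max\big\{0,\min\{Y^\alpha,\,K(Y^\alpha-1)+t\}\big\}\,d\mu(Y).$$

*Then $\psi>0$ on $[0,1]$ and $\int_0^1dt/\psi(t)\le1$.*

Equality holds when $\mu$ has mass $x$ at $1$ and mass $\lambda-x$ at $y$. This is the limiting neighborhood of a clique node in Theorem 1, which explains why the two bounds meet.

**Theorem 3.** *For every $(\lambda,\delta)$-network and every seed set $S$, Algorithm 1 satisfies*

$$\frac{\sigma_{\mathcal G}(S)}{\mathbb E\,\sigma_{\mathcal D}(S)}\le3(L+1)\,e^{L(d+\sqrt d)}\Big(\frac n{|S|}\Big)^{\gamma(\lambda)}.$$

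Theorems 1 and 3 together give our main result.

**Corollary 1.** *Let $\rho_n$ be the supremum of the price of acyclicity over $n$-node $(\lambda,\delta)$-networks and their seed sets. As $n\to\infty$,*

$$\gamma(\lambda)-o(1)\le\frac{\ln\rho_n}{\ln n}\le\gamma(\lambda)+\frac{d+\sqrt d}{\ln(1/\lambda)}+o(1).$$

*In particular, the exponent tends to $\gamma(\lambda)$ as $\delta\to0$.*

**Computation complexity.** Step 2 takes $O((n+m)L)$ operations. The denominator of $f_v$ is piecewise linear with at most two breakpoints per parent. After sorting them, the key can be drawn by inverting its distribution function. The total is $O((n+m)\log n)$ real operations, counting logarithms and exponentials at unit cost.

When edge probabilities are large, a weaker exponent below $1$ is still available.

**Proposition 2.** *Let $a=1+2\ln(1-\lambda)/\ln\lambda$, and let $h$ be as in Algorithm 1. In every network with incoming sums at most $\lambda$, keeping the edges $(u,v)$ with $h(u)>h(v)$ loses a factor of at most $\frac32n^{1-1/a}$.*

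### B. Bounded Outgoing Probabilities

The collector in Theorem 1 has a very large audience. Without such nodes, the price is a constant.

**Proposition 3.** *Suppose $\sum_vp(u,v)\le\lambda<1$ for every $u$. Place the seeds first, order the other nodes uniformly at random, and keep the forward edges. Then $\mathbb E\,\sigma_{\mathcal D}(S)\ge(1-\lambda)e^\lambda\sigma_{\mathcal G}(S)$. No pruning rule guarantees a larger constant on this class.*

## VI. Evaluation of the Exponents

Table II gives rounded numerical values of the two exponents. They are not used in the proofs.

**Table II: Exponents**

| $\lambda$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| price, $\gamma$ | 0.011 | 0.057 | 0.147 | 0.321 | 0.678 | 0.961 |
| hardness, $\gamma_0$ | 0.011 | 0.055 | 0.140 | 0.307 | 0.662 | 0.958 |

For example, take $\lambda=1/2$ and vanishing edge probabilities. Replacing DAG 1 by Algorithm 1 reduces the worst-case loss from almost $n$ to about $n^{0.147}$, and no pruning achieves a smaller exponent. Both exponents tend to $1$ as $\lambda\to1$, as one sees by fixing $x=1/2$. Thus, if the incoming sums are only bounded by $1$, the worst-case price is $n^{1-o(1)}$.

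## VII. Conclusion

We determined the exponent of the price of acyclicity for bounded incoming sums in the limit of small edge probabilities, and the exact constant for bounded outgoing sums. Two questions remain open. The first is the exact exponent for a fixed $\delta$. The second is the exact exponent of approximability of the best DAG, which under the UGC and for $\delta\to0$ we bracket between $\gamma_0(\lambda)$ and $\gamma(\lambda)$.

## References

[1] H. Nguyen and R. Zheng, "On budgeted influence maximization in social networks," *IEEE JSAC*, 2013; arXiv:1204.4491.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," *KDD*, 2003.

[3] M. Feldman, Z. Nutov, and E. Shoham, "Practical budgeted submodular maximization," arXiv:2007.04937.

[4] A. Kulik, R. Schwartz, and H. Shachnai, "A refined analysis of submodular greedy," arXiv:2102.12879.

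[5] K. Baliga, A. Xie, and A. Byju, "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$," arXiv:2611.13575.

[6] W. Chen, C. Wang, and Y. Wang, "Scalable influence maximization for prevalent viral marketing in large-scale social networks," *KDD*, 2010.

[7] W. Chen, Y. Yuan, and L. Zhang, "Scalable influence maximization in social networks under the linear threshold model," *ICDM*, 2010.

[8] E. Abbe, S. Kulkarni, and E. J. Lee, "Nonbacktracking bounds on the influence in independent cascade models," arXiv:1706.05295.

[9] P. Liu and B. Tao, "Algorithms and complexity of influence maximization on directed acyclic graphs," arXiv:2606.00585.

[10] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *J. ACM*, 1995.

[11] V. Guruswami, R. Manokaran, and P. Raghavendra, "Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph," *FOCS*, 2008.

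[12] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, 2026.

[13] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM J. Comput.*, 2014.

[14] G. F. Lawler, "A self-avoiding random walk," *Duke Math. J.*, 1980.

## Appendix

We begin with a lemma that converts path weights into activation probabilities.

**Lemma 3.** *In a $(\lambda,\delta)$-network, let $g(v)$ be the probability that $v$ is active.*

*(a) The walks with $j$ edges that end at $v$ have total weight at most $\lambda^j$. The walks from $S$ to $v$ have total weight at most $1$. The nonempty walks from a given node $u$ to $v$ have total weight at most $d$, also when $u=v$.*

*(b) If $S=\{s\}$ and a family of $s$–$v$ paths, each with at most $N$ nodes, has total weight $w$, then $g(v)\ge(1-N^2d)w$.*

*(c) In a DAG, if the paths from $S$ to $v$ with at most $L$ edges have total weight $w$, then $g(v)\ge we^{-L\sqrt d}/(L+1)$.*

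*(d) In a DAG, $g(v)\ge(1-\lambda)\sum_up(u,v)g(u)$ for $v\notin S$.*

*Proof.* (a) The first two claims follow by induction on the length, summing over the last edge. For the third, bound the first edge by $\delta$ and apply the first claim to the rest of the walk. This gives $\delta\sum_{j\ge0}\lambda^j=d$.

(b) Condition on a path $P$ of the family being live. Any other live $s$–$v$ path contains a segment that joins two nodes of $P$ and uses no edge of $P$. By (a), such a segment exists with probability at most $N^2d$. Now sum over the disjoint events that $P$ is the only live $s$–$v$ path.

(c) Let $N$ count the live paths of the stated kind, so that $\mathbb EN=w$. Condition on one of them, $P=(u_0,\dots,u_j)$, being live. Let $F_i$ be the conditional expected number of live paths from $S$ to $u_i$. Then $F_0=1$.

A path to $u_i$ either meets $P$ only at $u_i$, or has a last earlier node $u_l$ on $P$. In the second case $l<i$ by acyclicity, and the final segment either is the edge $(u_{i-1},u_i)$ or uses no edge of $P$. By (a),

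$$F_i\le1+F_{i-1}+d\sum_{l<i}F_l.$$

The number $\varrho=e^{\sqrt d}$ satisfies $(\varrho-1)^2\ge d\varrho$. If $F_l\le(l+1)\varrho^l$ for all $l<i$, then

$$F_i\le1+i\varrho^{i-1}\Big(1+\frac{d\varrho}{\varrho-1}\Big)\le(i+1)\varrho^i.$$

Hence $\mathbb EN^2\le(L+1)\varrho^Lw$. The claim follows from $\Pr(N>0)\ge(\mathbb EN)^2/\mathbb EN^2$.

(d) Consider the events that $u$ is active and $(u,v)$ is the only live edge into $v$. They are disjoint. In a DAG, the state of a parent of $v$ is independent of the edges into $v$, so each event has probability at least $(1-\lambda)p(u,v)g(u)$. ∎

### Proof of Proposition 1

Fix an integer $j\ge\max\{2,1/\eta\}$. Put $M=\lceil n^{1/j}\rceil$ and $c=\min\{\delta,\lambda/2\}$. Take $j$ layers of $M$ nodes. Join the seed $s$ to every node of the first layer with probability $c$. Join consecutive layers completely, and the last layer to a node $u$, with probability $c/M$ per edge. Add an edge $u\to t$ of probability $c$ and an edge $s\to t$ of probability $M^{-j}$. Finally, join $t$ to all remaining nodes with probability $c$.

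For large $n$ this is an acyclic $(\lambda,\delta)$-network. By Lemma 3(d), each remaining node is active with probability at least $((1-\lambda)c)^{j+3}$, so the spread is $\Omega(n)$.

Every path from $s$ to $u$ has $j+1$ edges and weight $c^{j+1}M^{-j}$. Thus $t$ is strictly closer than $u$ in both rankings, and the edge $(u,t)$ is discarded. The retained spread is at most $jM+3+nM^{-j}=O(n^\eta)$. ∎

### Proof of Lemma 1

Read a path backward from $t$. It enters each stage at a node distributed as $v_0$, and it moves within the stage as the sequence $v_0,v_1,\dots$ does. Each move within a stage contributes a factor $x$, and each exit contributes $\lambda-x$. So the $s$–$t$ paths of $\mathcal H$ with at most $J$ edges inside each stage have total weight at most $(\lambda/M)\prod_iA_i^J$. Equality holds if $\mathcal H$ omits only edges inside stages.

Likewise, the paths from $s$ to a given node of $V_i$ have total weight at most $y^{-i}/M$. Summing over $s$, $t$, the stages and the leaves gives (3).

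The paths counted for (4) have at most $\ell(J+1)+2$ nodes. By Lemma 3(b) and the condition on $M$, the collector is active with probability at least $(\lambda/2M)\prod_iA_i^J$. It then activates at least $\lambda n/(2M)$ leaves in expectation. ∎

### Proof of Theorem 1

Take $|\Omega|=1$ and the maximizer $x$ of (1). Let $\ell=J=\lceil\ln n/(\alpha\ln y)\rceil$, and let $M=\Theta(\ln^4n)$ be the least integer allowed in Lemma 1. For large $n$, the result is a $(\lambda,\delta)$-network with $O(n)$ edges and at least $n/2$ leaves. The samples $v_0,v_1,\dots$ are independent and uniform in their stage.

In $\mathcal G$, any distinct samples form a path, so $a_{ij}\ge1-j^2/M$. Therefore

$$\prod_iA_i^J\ge\big((1-x^{\ell+1})(1-\ell^2/M)\big)^\ell y^{-\ell}=\Omega(n^{-1/\alpha}).$$

Since $1-1/\alpha=\gamma$, inequality (4) gives the lower bound on $\sigma_{\mathcal G}(s)$.

In a DAG, the samples form a path only if they strictly decrease in a fixed topological order. Hence $a_{ij}\le1/(j+1)!$. By (2),

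$$A_i^\infty\le(\lambda-x)\frac{e^x-1}{x}=y^{-\alpha}.$$

Now (3) gives $\hat\sigma_{\mathcal D}\le3+1/(y-1)$. ∎

### Proof of Theorem 2

For a loopless digraph with nonnegative weights $w$ of total $1$, define the *value* of a linear order as $\sum_{v>u}w(v,u)$. We use the following theorem of [11]. Under the UGC, for every $\varepsilon>0$ it is NP-hard to distinguish instances with an order of value at least $1-\varepsilon$ (YES) from instances in which all orders have value at most $1/2+\varepsilon$ (NO). In a NO instance, reversing the order shows that all values lie in $[1/2-\varepsilon,1/2+\varepsilon]$.

**Step 1: making $w$ a circulation.** Let $b(v)$ be the out-weight of $v$ minus its in-weight, and put $\iota=\sum_v\max\{b(v),0\}$. Exchanging the two blocks $\{b>0\}$ and $\{b\le0\}$ in an order changes its value by $\iota$. So if $\iota>2\varepsilon$, the instance is not a NO instance, and we replace it by a uniformly weighted directed cycle of length $\lceil1/\varepsilon\rceil$.

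Otherwise, add weight $|b(u)|\,b(v)/\iota$ to each pair $(u,v)$ with $b(u)<0<b(v)$. Then normalize and delete isolated nodes. This gives a loopless circulation with $3\varepsilon$ in place of $\varepsilon$. After renaming $\varepsilon$, we may assume that $w$ is a loopless circulation on a set $\Omega$. We build the network of Section IV-A from it.

**Step 2: YES instances.** Fix an order of $\Omega$ with value at least $1-\varepsilon$. Inside each stage, keep the edges from smaller types to larger types. Keep all other edges. The result is a DAG, and stationarity and a union bound give $a_{ij}\ge1-j\varepsilon$. Thus

$$A_i^J\ge(1-x^{J+1})(1-J\varepsilon)/y. \tag{5}$$

**Step 3: NO instances.** Fix a DAG, a stage, and a topological order of that stage. For its nodes write $w(v,u)=\Pr(v_0=v,v_1=u)$ and $\pi(v)=\Pr(v_0=v)$. Choosing one random node of each type shows that the value of any order of the stage is an average of values of orders of $\Omega$. It therefore lies in $[1/2-\varepsilon,1/2+\varepsilon]$. Define

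$$f^+(v)=\sum_{u<v}w(v,u),\qquad f^-(v)=\sum_{u>v}w(u,v).$$

Call $v$ *bad* if $f^+(v)+f^-(v)>(1+\sqrt\varepsilon)\pi(v)$. Suppose that we move the bad nodes to the bottom of the order and reverse them. This flips exactly the pairs whose larger member is bad, so the value falls by

$$\sum_{v\text{ bad}}\sum_{u<v}\big(w(v,u)-w(u,v)\big)=\sum_{v\text{ bad}}\big(f^+(v)+f^-(v)-\pi(v)\big).$$

The fall is at most $2\varepsilon$. Hence the bad nodes have $\pi$-mass at most $2\sqrt\varepsilon$.

Every other node satisfies $\pi\ge2\sqrt{f^+f^-}/(1+\sqrt\varepsilon)$. Consider a sequence $v_0>\dots>v_j$ of positive probability, with $j\ge1$ and no bad inner node. Its probability is

$$\frac{\prod_{l=1}^jw(v_{l-1},v_l)}{\prod_{l=1}^{j-1}\pi(v_l)}\le\Big(\frac{1+\sqrt\varepsilon}2\Big)^{j-1}\sqrt{C^+C^-},\qquad C^\pm=\frac{\prod_{l=1}^jw(v_{l-1},v_l)}{\prod_{l=1}^{j-1}f^\pm(v_l)}.$$

The sum of $C^+$ over these sequences is at most the value of the order, as one sees by summing out $v_j,\dots,v_2$ in turn. The same holds for $C^-$, by summing out $v_0,\dots,v_{j-2}$. The Cauchy–Schwarz inequality gives

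$$a_{ij}\le2j\sqrt\varepsilon+\Big(\frac{1+\sqrt\varepsilon}2\Big)^{j-1}\Big(\frac12+\varepsilon\Big).$$

The right side tends to $2^{-j}$ as $\varepsilon\to0$. Put $y_0=(1-x/2)/(\lambda-x)$. Uniformly over instances and DAGs,

$$A_i^\infty\le1/y_0+o(1)\quad\text{as }\varepsilon\to0. \tag{6}$$

**Step 4: parameters.** By definition, $\gamma_0=\max_x(1-\ln y/\ln y_0)$. Fix a rational $x$ that comes within $\eta/4$ of this maximum, and put $\zeta=(\eta/4)\ln y_0$. Choose $J$ and then $\varepsilon$ so that (5) is at least $e^{-\zeta}/y$ and (6) is at most $e^\zeta/y_0$.

Let $n$ be a sufficiently large polynomial in $|\Omega|$, and put $\ell=\lceil\ln n/\ln y_0\rceil$. Let $M=\Theta(\ln^2n)$ be the least integer allowed in Lemma 1. Then the network is a $(\lambda,\delta)$-network with at least $n/2$ leaves, and $2+|\Omega|/(y-1)\le n^\eta/2$. Lemma 1 now gives three bounds:

- In both cases, $\sigma_{\mathcal G}(s)\le n^\eta+ny^{-\ell}\le2n^{\gamma_0}$.
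- In the YES case, some DAG has spread at least $n^{\gamma_0-\eta/2-o(1)}\ge n^{\gamma_0-\eta}$.
- In the NO case, every DAG has $\hat\sigma_{\mathcal D}\le n^\eta/2+O(n^{\eta/4})\le n^\eta$.

Finally, $\hat\sigma_{\mathcal D}$ can be computed in polynomial time on a DAG. Given a DAG that is within a factor smaller than $n^{\gamma_0-2\eta}$ of the best, testing whether $\hat\sigma_{\mathcal D}>n^\eta$ decides the case. ∎

### Proof of Lemma 2

Put $k=K-1$, $r=-\beta'(x)$ and $\kappa=(\alpha-1)(y-1)$. We extend $\beta$ by $\beta(0)=1$.

**Step 1: the constants.** The partial fraction expansion of $\coth$ gives

$$\beta(t)=1-\frac t2+\sum_{j\ge1}\frac{2t^2}{t^2+c_j},\qquad c_j=4\pi^2j^2.$$

On $[0,1]$, the $j$th summand has second derivative $4c_j(c_j-3t^2)/(t^2+c_j)^3\in(0,4/c_j]$. Hence $0<\beta''\le1/6$ there, and $0<r\le1/2$.

As functions of $x$, we have $(\ln K)'=(1-r/K)/(1-x)$ and $(\ln y)'=(y-1)/(1-x)$. Our $x$ is an interior maximizer of $\ln K/\ln y$, with value $\alpha-1$. Therefore

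$$\kappa=1-\frac rK,\qquad\text{and so}\qquad\frac12<\frac{2k+1}{2K}\le\kappa<1. \tag{7}$$

We also need

$$\gamma\le1/y\le k. \tag{8}$$

The first inequality follows from $\gamma=\kappa/(y-1+\kappa)$ and $\kappa<1$. For the second, suppose $ky<1$, so that $k<1$. Using $\ln K\le(K-1/K)/2$ and $\ln y\ge2(y-1)/(y+1)$, we get

$$\frac{k(k+2)}{2K}\ge\ln K=\frac{\kappa\ln y}{y-1}\ge\frac{2\kappa}{y+1}>\frac{2\kappa k}K\ge\frac{k(2k+1)}{K^2}.$$

This simplifies to $k>1$, a contradiction.

**Step 2: replacing $\psi$ by an affine function.** Scaling the atoms of $\mu$ toward $0$ cannot increase $\psi$, and adding mass at $0$ does not change it. So assume that $\mu$ has mass exactly $\lambda$ and that $\int Y\,d\mu=1$. Define the following functions of $Y$:

$$Z=Y^\alpha,\quad q=\min\{1,\max\{0,k(Z-1)\}\},\quad B=\min\{Z,K(Z-1)\},\quad X=1-q^2.$$

A bar denotes the integral against $\mu$. For $t\in[0,1]$ we have $\min\{Z,K(Z-1)+t\}=B+\min\{t,1-q\}$. Thus

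$$\psi(t)\ge\psi_0(t):=\bar B+\int\min\{t,1-q\}\,d\mu.$$

Steps 3 and 4 prove that

$$\bar B\ge\beta(\bar X). \tag{9}$$

Assume (9) for now. Then $\psi_0$ is positive and nondecreasing, and $\psi_1(t)=\bar B+\bar Xt$ is positive. The function $\min\{t,1-q\}-(1-q^2)t$ is concave in $t$, vanishes at $0$, and has integral $0$ on $[0,1]$. Its integral over any $[0,t]$ is therefore nonnegative. So $F(t)=\int_0^t(\psi_0-\psi_1)$ is nonnegative, with $F(0)=F(1)=0$. Convexity of the reciprocal and integration by parts give

$$\int_0^1\Big(\frac1{\psi_1}-\frac1{\psi_0}\Big)\ge\int_0^1\frac{F'}{\psi_0^2}=\int_0^1\frac{2F\psi_0'}{\psi_0^3}\ge0.$$

Consequently,

$$\int_0^1\frac{dt}{\psi(t)}\le\int_0^1\frac{dt}{\beta(\bar X)+\bar Xt}=1.$$

**Step 3: reducing (9) to a pointwise inequality.** Let $T(Y)=r+\alpha K(Y-1)$. By (2) and (7), $T$ is the tangent to $Y^\alpha$ at $Y=y$. Define

$$U=\frac{Y-1}{y-1},\qquad\Delta=B+rX-T,\qquad\xi=X-(1-U)=U-q^2.$$

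The measure with mass $x$ at $1$ and mass $\lambda-x$ at $y$ has the same mass and first moment as $\mu$. Affine functions have equal integrals against the two measures, so $\bar T=rx+\beta(x)$ and $\int(1-U)\,d\mu=x$. It follows that

$$\bar\xi=\bar X-x\in[-1,1],\qquad\bar B=\beta(x)-r\bar\xi+\bar\Delta.$$

Taylor's theorem gives $\beta(\bar X)\le\beta(x)-r\bar\xi+\bar\xi^{\,2}/12$. So it suffices to show that $12\bar\Delta\ge\bar\xi^{\,2}$.

Let $\varphi(\xi)=\max_{|c|\le1}(2c\xi-c^2)$. This equals $\xi^2$ for $|\xi|\le1$ and $2|\xi|-1$ otherwise. We claim that

$$12\Delta\ge\varphi(\xi)\quad\text{for every }Y\ge0. \tag{10}$$

Taking $c=\bar\xi$ and integrating then gives $12\bar\Delta\ge(2-\lambda)\bar\xi^{\,2}$, as required.

**Step 4: proof of (10).** Suppose that a convex function of $\xi$ vanishes together with its derivative at $0$, and has second derivative at least $1/6$ where $|\xi|<1$. Then it is at least $\varphi/12$ on its interval of definition. We use this in the first two cases.

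*Case 1: $q=0$.* Here $Y\le1$, $\xi=U$ and $\Delta=K(Y^\alpha-1-\alpha(Y-1))$. Since $\alpha(y-1)=y-1+\kappa$,

$$\frac{d^2\Delta}{d\xi^2}=K\kappa(y-1+\kappa)Y^{\alpha-2}\ge K\kappa^2Y^{\alpha-2}.$$

If $\alpha\le2$, this is at least $1/4$. If $\alpha>2$, Bernoulli's inequality gives $K\ge1+\kappa\ge3/2$, and then $\kappa\ge2/3$ by (7). For $\xi\ge-1$ we have $Y\ge1-1/(\alpha-1)$, so $Y^{\alpha-2}\ge1/e$. The second derivative is then at least $2/(3e)>1/6$.

*Case 2: $q=1$.* Here $\Delta=Y^\alpha-T(Y)$ and $\xi=U-1$. Consider these two expressions on the whole range $Y\ge1$. When $|\xi|\le1$, we have $1\le Y\le2y-1$. The second derivative in $\xi$ is then

$$\kappa(y-1+\kappa)Y^{\alpha-2}\ge\frac12\cdot\frac{y-1/2}{2y-1}=\frac14.$$

*Case 3: $0<q<1$.* Here $Z=1+q/k$ and

$$\Delta=K\big(Z-1-\alpha(Z^{1/\alpha}-1)\big)-rq^2.$$

Taylor's formula with integral remainder gives $\Delta=q^2R(q)$ and $U=qG(q)$, where

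$$R(q)=\frac{K\gamma}{k^2}\int_0^1(1-\theta)\Big(1+\frac{\theta q}k\Big)^{-1-\gamma}d\theta-r,$$

$$G(q)=\frac\gamma{k\kappa}\int_0^1\Big(1+\frac{\theta q}k\Big)^{-\gamma}d\theta.$$

Both functions are convex and decreasing on $[0,1]$. At $q=1$, inequality (8) gives $Z=K/k\le Ky=y^\alpha$, so $0<G(1)\le1$. By Case 2, $12R(1)\ge(1-G(1))^2$. Since $\varphi(\xi)\le\xi^2=q^2(G(q)-q)^2$, it suffices to show that $12R(q)\ge(G(q)-q)^2$.

*Case 3.1: $G(q)\le q$.* Then $0\le q-G(q)\le1-G(1)$, and $R(q)\ge R(1)$ gives the claim.

*Case 3.2: $G(q)>q$.* Convexity, together with $G(1)\le1$ and $R(1)\ge0$, gives

$$G(q)-q\le(1-q)G(0),\qquad R(q)\ge(1-q)|R'(1)|.$$

It is therefore enough to show that $12|R'(1)|\ge G(0)^2$. Jensen's inequality for the density $6\theta(1-\theta)$ yields

$$|R'(1)|=\frac{K\gamma(1+\gamma)}{k^3}\int_0^1\theta(1-\theta)\Big(1+\frac\theta k\Big)^{-2-\gamma}d\theta\ge\frac{K\gamma(1+\gamma)}{6k^3}\Big(1+\frac1{2k}\Big)^{-2-\gamma}.$$

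We have $G(0)=\gamma/(k\kappa)$, and (7) says that $\kappa\ge(k/K)(1+1/(2k))$. Hence

$$\frac{12|R'(1)|}{G(0)^2}\ge2\cdot\frac kK\cdot\frac{1+\gamma}\gamma\cdot\Big(1+\frac1{2k}\Big)^{-\gamma}.$$

By (8), $(1+\gamma)/\gamma\ge K/k$ and $(1+1/(2k))^\gamma\le1+\gamma/(2k)\le3/2$. The ratio is thus at least $4/3$. This proves (10) and the lemma. ∎

### Proof of Theorem 3

After Step 2 of the algorithm, $h(v)$ is the total weight of the walks from $S$ to $v$ with at most $L$ edges. The iterates increase, so

$$h(v)\le\sum_up(u,v)h(u)\quad\text{for }v\notin S. \tag{11}$$

An active node is the end of a live path from $S$ with at most $L$ edges, or of some live path with $L+1$ edges. By Lemma 3(a), $\sigma_{\mathcal G}(S)\le\sum_vh(v)+1/2\le\frac32\sum_vh(v)$. For any $a\ge1$ we have $\sum_vh(v)^a\ge|S|$, so Hölder's inequality gives

$$\sigma_{\mathcal G}(S)\le\frac32\Big(\frac n{|S|}\Big)^{1-1/a}\sum_vh(v)^a. \tag{12}$$

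**The keys are well defined.** Let $v\notin S$ have $z(v)>0$. Let $\mu$ place mass $p(u,v)$ at $h(u)/h(v)$ for each parent $u$. By (11), Lemma 2 applies. Under the substitution $\tau=z(v)(1-t/K)$, the denominator of $f_v$ becomes $z(v)\psi(t)$. Hence $\int f_v=\int_0^1dt/\psi(t)\le1$.

Moreover, $\Phi(z(v),\tau)$ is $K$ times the length of the part of the support of $f_v$ that lies above $\tau$. Thus

$$\Phi(z(v),\tau)=\int_\tau^\infty f_v(\tau')\sum_up(u,v)\Phi(z(u),\tau')\,d\tau'. \tag{13}$$

**Expansion into walks.** For a walk $W$ from $S$, give every position an independent draw from the key distribution of its node, drawing afresh at repeated visits. Let $Q_\tau(W)$ be the probability that all positions receive keys, that the keys strictly decrease, and that the last one exceeds $\tau$. We claim that for all $v$, $j\ge0$ and $\tau\ge0$,

$$\Phi(z(v),\tau)\le\lambda^j+\sum_{W:\,S\to v,\ |W|\le j}p(W)Q_\tau(W), \tag{14}$$

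where $|W|$ counts edges. Since $\Phi(z(v),\tau)\le z(v)\le1$, this is immediate if $j=0$, if $v\in S$, or if $z(v)=0$. Otherwise, insert the bound for $j-1$ into (13). The walk terms extend by the edge $(u,v)$, and the remainder is at most $\lambda^j\int f_v\le\lambda^j$. This proves (14) by induction.

**From walks to paths.** Erasing loops writes a walk $W$ as a path $P$ with a possibly empty closed walk inserted at each non-seed node. The nodes of $P$ form a subsequence of $W$, so $Q_0(W)\le Q_0(P)=\Pr(P\subseteq\mathcal D)$. By Lemma 3(a), the walks that reduce to $P$ have total weight at most $(1+d)^{|P|}p(P)$.

Let $w_{\mathcal D}(v)$ be the total weight of the paths of $\mathcal D$ from $S$ to $v$ with at most $L$ edges. Since $\Phi(z,0)=z$, taking $\tau=0$ and $j=L$ in (14) gives

$$z(v)-\lambda^L\le e^{Ld}\,\mathbb E\,w_{\mathcal D}(v).$$

Apply Lemma 3(c) to each outcome $\mathcal D$ and sum over $v$. As $n\lambda^L\le1/2$ and $\sum_vz(v)\ge1$, we obtain

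$$\mathbb E\,\sigma_{\mathcal D}(S)\ge\frac{\sum_vz(v)}{2(L+1)e^{L(d+\sqrt d)}}.$$

Combining this with (12) for $a=\alpha$ proves the theorem. ∎

### Proof of Proposition 2

Let $g(v)$ be the activation probability in the pruned graph. We show that $g(v)\ge h(v)^a$ by induction in order of decreasing $h$. The claim is clear for seeds and when $h(v)=0$.

For any other $v$, let $b$ be the total probability of its discarded incoming edges, and put $Y_u=h(u)/h(v)$. The kept edges have total probability at most $\lambda-b$. By (11), they satisfy $\sum_{\text{kept}}p(u,v)Y_u\ge1-b$. Jensen's inequality gives

$$\sum_{\text{kept}}p(u,v)Y_u^a\ge(1-b)\Big(\frac{1-b}{\lambda-b}\Big)^{a-1}\ge(1-\lambda)\lambda^{1-a}=\frac1{1-\lambda}.$$

Lemma 3(d) completes the induction, and (12) gives the stated factor. ∎

### Proof of Proposition 3

Let $n_j$ be the expected number of nodes at distance $j$ from $S$ in the live graph. The distance of a node does not depend on its outgoing edges, so $n_{j+1}\le\lambda n_j$.

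Given the live graph, fix a shortest live path to each active node. A path with $j$ edges has $j$ non-seed nodes, so it survives the random order with probability $1/j!$. The sequences $n_j/\lambda^j$ and $1/j!$ are both nonincreasing. Chebyshev's sum inequality with weights $(1-\lambda)\lambda^j$ yields

$$\mathbb E\,\sigma_{\mathcal D}(S)\ge\sum_j\frac{n_j}{j!}\ge(1-\lambda)e^\lambda\sum_jn_j=(1-\lambda)e^\lambda\sigma_{\mathcal G}(S).$$

For tightness, take the complete digraph with all probabilities $\lambda/n$ and one seed. A DAG has at most $\binom{n-1}j$ paths with $j$ edges from the seed, so its spread is at most $e^\lambda$. In the full graph, these paths have total weight tending to $\lambda^j$ as $n\to\infty$. Lemma 3(b) gives $\liminf_n\sigma_{\mathcal G}\ge\sum_{j\le J}\lambda^j$ for every $J$. Hence the retained fraction is at most $(1-\lambda)e^\lambda+o(1)$. ∎
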